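# Exact integrated risks of Bernstein density estimators on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein density estimator on the $d$-dimensional simplex smooths a histogram with multinomial weights. For twice continuously differentiable densities, Ouimet [11] stated an expansion of its mean integrated squared error (MISE), with optimal rate $n^{-4/(d+4)}$. We determine, among all densities, exactly those for which this rate and this expansion hold. They are the members of the domain of a Jacobi operator which, if $d\ge2$, also vanish on the facet $x_1+\dots+x_d=1$. The second condition is absent from [11]. When it fails, an explicit extra term slows the rate to $n^{-2/(d+2)}$. We remove this condition by constructing bins of equal volume, and the estimator remains a proper density. For both estimators and smooth densities, we then extend the expansion, with exact constants, to every $L^p$ loss with $1\le p<\infty$.

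## 1. The models

Let $X_1,\dots,X_n$ be independent observations with density $f$ on
$$\mathcal S:=\{x\in[0,1]^d:\|x\|_1\le1\}.$$
We write $x_{d+1}:=1-\|x\|_1$ and call $\Delta:=\{x\in\mathcal S:x_{d+1}=0\}$ the diagonal facet. Given an integer $m\ge2$, put $r:=m-1$ and $M:=(r+d)!/r!$. For $k\in\mathbb N_0^d\cap r\mathcal S$, let $k_{d+1}:=r-\|k\|_1$ and
$$P_k(x):=r!\prod_{i=1}^{d+1}\frac{x_i^{k_i}}{k_i!},\qquad D_k:=MP_k .$$
The $P_k(x)$ are multinomial probabilities, and each $D_k$ is a Dirichlet density. Every partition $(C_k)$ of $\mathcal S$, up to null sets, therefore defines a proper density
$$\hat f_{n,m}(x):=\sum_k\Big\{\frac1n\sum_{i=1}^n\mathbf 1_{C_k}(X_i)\Big\}D_k(x).\tag{1}$$
We study two partitions.

The **cubic bins** are $C_k:=\mathcal S\cap\prod_{i=1}^d(k_i/m,(k_i+1)/m]$. They give the estimator of [11].

For the **balanced bins**, let $\gamma_j(s):=\{s(s+1)\cdots(s+j-1)\}^{1/j}$ and $r_i:=r-k_1-\dots-k_i$. Then $C_k$ is the set of $y\in\mathcal S$ such that
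$$\frac{\gamma_{d-i+1}(r_i)}{\gamma_{d-i+1}(r_{i-1}+1)}\le\frac{1-y_1-\dots-y_i}{1-y_1-\dots-y_{i-1}}<\frac{\gamma_{d-i+1}(r_i+1)}{\gamma_{d-i+1}(r_{i-1}+1)},\qquad1\le i\le d.\tag{2}$$
An observation is assigned to its bin by finding $r_1,\dots,r_d$ in turn. Each balanced bin has volume exactly $1/M$ (Lemma 1). The two partitions coincide when $d=1$.

**Remark 1.** The facet $\Delta$ cuts through some of the cubes, and this creates a bias. Take $d=2$, cubic bins and the uniform density $f=2$. The bins with $k_3=0$ are half squares, so
$$\mathbb E\hat f_{n,m}(x)=\Big(1+\frac1m\Big)\{2-(x_1+x_2)^{m-1}\},\qquad\int_{\mathcal S}(\mathbb E\hat f_{n,m}-f)^2=\frac{(m-1)^2}{2m^3}.$$
The integrated squared bias has order $m^{-1}$, and the bias on $\Delta$ tends to $-1$. Hence Proposition 2 and Theorems 6 and 7 of [11] need an additional hypothesis when $d\ge2$. The results of [11] at fixed interior points are not affected.

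## 2. Overview of the literature

Vitale [18] introduced (1) on the unit interval. Babu, Canty and Chaubey [1] studied its consistency and limit law, and Leblanc [9] reduced its bias. Tenbusch [17] obtained pointwise error expansions in two dimensions. Ouimet [11] treated the simplex in every dimension, and Theorem 6 of that paper is the MISE expansion improved here. His companion paper [12] gives pointwise expansions near the faces on which some of $x_1,\dots,x_d$ vanish.

When $d=1$, the mean of (1) is the Kantorovich polynomial of $f$. Its saturation class was found by Maier [10] and Riemenschneider [14], so the case $d=1$ of our Proposition 1 is essentially known. The operator $\mathcal L$ below is classical [8]. It governs the saturation of Bernstein–Durrmeyer polynomials on the simplex [3], whose univariate version was used for density estimation by Ciesielski [5]. Durrmeyer operators are diagonal in a basis of orthogonal polynomials, a property that is not available for (1).

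General $L^p$ losses have been considered for related estimators. Bertin, Genest, Klutchnikoff and Ouimet [4] showed that, for smoothness at most two, Dirichlet kernel estimators attain the minimax rate when $p<3$ and miss it when $p\ge4$, with partial results in between. Ouimet [13] did the same for gamma kernels. These papers bound the order of the risk, and the thresholds $3$ and $4$ already arise in their moment bounds. The interior term of our $L^p$ expansion has the form known for ordinary kernel estimators; see [6] for $p=1$.

Two further ideas are borrowed. Definition (2) matches conditional quantiles, as in Rosenblatt's transformation [15]. The use of maximal functions in Lemma 5 follows Ditzian and Totik [7].

## 3. Contribution, outline and notation

### 3.1. Contribution

We improve Theorem 6 of [11] in three ways.

First, its smoothness assumption is replaced by a necessary and sufficient condition, and the term created by $\Delta$ is computed (Theorem 1).

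Second, balanced bins remove that term. For smooth densities that do not vanish on $\Delta$, with $d\ge2$, they improve the optimal MISE from order $n^{-2/(d+2)}$ to $O(n^{-4/(d+4)})$ (Corollary 1).

Third, the expansion is extended from $p=2$ to all finite $p\ge1$ (Theorem 2). It has an interior term, a facet term and a vertex term, all explicit.

We do not consider the c.d.f. estimator or the supremum loss.

### 3.2. Outline

Sections 4 and 5 state the results for the MISE and for the $L^p$ risk. Sections 6 and 7 prove them, using the lemmas of Section 8.

### 3.3. Notation

Limits are taken along a sequence $m=m(n)\to\infty$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$, on fixed exponents and on the function under study, but not on $n,m,x,k$. We put
$$f_m:=\mathbb E\hat f_{n,m},\qquad\tau:=\frac{m^{d/2}}n,\qquad\lambda:=\frac n{m^d},\qquad\psi(x):=\Big\{(4\pi)^d\prod_{i=1}^{d+1}x_i\Big\}^{-1/2}.$$
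The map $f\mapsto f_m$ is extended linearly to $L^1(\mathcal S)$. Let $\nu_k:=\int_{C_k}f$, and let $K(x,y):=D_k(x)$ for $y\in C_k$.

The Poisson probabilities are $\pi_j(u):=e^{-u}u^j/j!$, and $\pi_k(u):=\prod_{i=1}^d\pi_{k_i}(u_i)$ for vectors. For $q>1$, Stirling's formula gives
$$\omega_q(j):=\int_0^\infty\pi_j(u)^q\,du=\frac{\Gamma(qj+1)}{q^{qj+1}(j!)^q}\sim q^{-1/2}(2\pi j)^{-(q-1)/2},\qquad j\to\infty.\tag{3}$$

The letter $v$ runs over the $d+1$ vertices of $\mathcal S$. Among $x_1,\dots,x_{d+1}$, the coordinate equal to $1$ at $v$ is denoted by $x_v$. The others, in their original order, form the vector $x'\in\mathbb R^d$. We define $k_v$ and $k'$ likewise. Let $\mathcal S_v$ be the region where $x_v$ is the largest coordinate.

Integrals over $\Delta$ are with respect to $dz=dz_1\cdots dz_{d-1}$. Thus $dx=s^{d-1}ds\,dz$ when $x=sz$ with $z\in\Delta$, and $\int_{\mathcal S}\operatorname{div}(xg)=\int_\Delta g$.

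## 4. Results for the mean integrated squared error

Let $\Sigma_x:=\operatorname{diag}(x)-xx^\top$ and
$$\mathcal Lg:=\tfrac12\operatorname{div}(\Sigma_x\nabla g),\qquad Rg:=x\cdot\nabla g.$$
Let $\Pi_j$ be the projection of $L^2(\mathcal S)$ onto the orthogonal polynomials of degree $j$. On these polynomials, $\mathcal L$ is multiplication by $-j(j+d)/2$. It therefore extends to
$$\mathcal D:=\Big\{g\in L^2(\mathcal S):\sum_jj^2(j+d)^2\|\Pi_jg\|_2^2<\infty\Big\},$$
which we norm by $\|g\|_2+\|\mathcal Lg\|_2$. Polynomials are dense in $\mathcal D$. By Lemma 4, $\mathcal D$ embeds in the Sobolev space $H^1$, so its members have a trace on $\Delta$.

The bins enter the results through a number $\theta$ and a sequence $\eta$. For balanced bins, both are zero. For cubic bins,
$$\theta:=\frac{d-1}2,\qquad\eta(j):=\mathbb P(\zeta_1+\dots+\zeta_d>j+1),\quad j\in\mathbb N_0,$$
where the $\zeta_i$ are independent and uniform on $[0,1]$. Note that $\eta(j)=0$ for $j\ge d-1$. Define
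$$b=b_f:=\mathcal Lf+\theta\operatorname{div}(xf),\qquad h(u):=\sum_j\eta(j)\pi_j(u),\qquad\Lambda_p(f):=\int_0^\infty h^p\,du\int_\Delta|f|^p\,dz .$$
For cubic bins and $f\in C^2(\mathcal S)$, the function $b$ is the one in [11, Proposition 2]. For cubic bins and $d=2$, we have $\Lambda_2(f)=\frac18\int_0^1f(t,1-t)^2dt$.

Finally, let
$$\mathcal D_*:=\{f\in\mathcal D:\Lambda_2(f)=0\}.$$
This is all of $\mathcal D$ for balanced bins. For cubic bins with $d\ge2$, it consists of the members of $\mathcal D$ with zero trace on $\Delta$.

Every statement below covers both partitions. The first two require no regularity of $f$.

**Proposition 1 (Bias).** *Let $f$ be any density on $\mathcal S$, and let $m\to\infty$.*

*(i) If $f\in\mathcal D$, then $m\|f_m-f\|_2^2\to\Lambda_2(f)$.*

*(ii) If $f\in\mathcal D_*$, then $m(f_m-f)\to b$ in $L^2(\mathcal S)$.*

*(iii) If $f\notin\mathcal D_*$, then $m\|f_m-f\|_2\to\infty$.*

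**Proposition 2 (Variance).** *For every density $f$ on $\mathcal S$,*
$$\tau^{-1}\int_{\mathcal S}\operatorname{Var}\hat f_{n,m}(x)\,dx\longrightarrow\int_{\mathcal S}\psi f\in(0,\infty].$$
*The limit is finite if $f\in\mathcal D$.*

Together they give our first main result.

**Theorem 1 (Mean integrated squared error).** *Let $f$ be any density on $\mathcal S$, and let $m=m(n)\to\infty$ arbitrarily. If $f\in\mathcal D$, then*
$$\mathbb E\|\hat f_{n,m}-f\|_2^2=\frac{m^{d/2}}n\int_{\mathcal S}\psi f+\frac{\Lambda_2(f)}m+\frac{\|b\|_2^2}{m^2}+o\Big(\frac{m^{d/2}}n+\frac{\Lambda_2(f)}m+\frac1{m^2}\Big).\tag{4}$$
*If $f\notin\mathcal D_*$, then $n^{4/(d+4)}\,\mathbb E\|\hat f_{n,m}-f\|_2^2\to\infty$.*

*Consequently, some sequence $m\to\infty$ achieves a MISE of order $O(n^{-4/(d+4)})$ if and only if $f\in\mathcal D_*$.*

Minimizing the leading terms of (4) gives the best degree.

**Corollary 1 (Optimal degree).** *If $f\in\mathcal D_*$ and $b\ne0$, the optimal sequence $m\to\infty$ and its MISE satisfy*
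$$m_{\rm opt}\sim\Big(\frac{4n\|b\|_2^2}{d\int\psi f}\Big)^{2/(d+4)},\qquad\mathrm{MISE}\sim\Big(1+\frac4d\Big)\frac{\|b\|_2^2}{m_{\rm opt}^2}\asymp n^{-4/(d+4)}.$$
*If $f\in\mathcal D\setminus\mathcal D_*$, which can happen only for cubic bins with $d\ge2$, then*
$$m_{\rm opt}\sim\Big(\frac{2n\Lambda_2(f)}{d\int\psi f}\Big)^{2/(d+2)},\qquad\mathrm{MISE}\sim\Big(1+\frac2d\Big)\frac{\Lambda_2(f)}{m_{\rm opt}}\asymp n^{-2/(d+2)}.$$

**Remark 2.** Integration by parts against polynomials shows that $\mathcal D$ contains every function with Lipschitz gradient, and that $\mathcal L$ is then given almost everywhere by its differential expression.

The class is considerably larger. A Dirichlet density $f\propto\prod_{i=1}^{d+1}x_i^{a_i}$ belongs to $\mathcal D$ exactly when each $a_i$ is zero or exceeds $1/2$. This condition is necessary for $f\in H^1$. It is sufficient by the same integration by parts, since $2\mathcal Lf/f$ equals $\sum_ia_i^2/x_i$ plus a constant. In comparison, $f\in C^2(\mathcal S)$ requires $a_i\in\{0,1\}\cup[2,\infty)$.

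## 5. Results for the $L^p$ risk

In this section, $p\in[1,\infty)$ is fixed and we assume that
$$\nabla f\text{ is Lipschitz on }\mathcal S,\qquad m\to\infty,\qquad\tau\to0.\tag{5}$$

The random error has two scales,
$$G:=\tau^{p/2}J(p/2),\qquad Q:=\mathbf 1_{\{p>2\}}\,\tau^{p-1}J(p-1),\qquad\text{where }J(a):=\begin{cases}1,&a<2,\\(\log m)^d,&a=2,\\m^{d(a/2-1)},&a>2.\end{cases}$$
The first comes from the variance. The second comes from the influence of single observations.

With $Z$ a standard normal variable, the interior term is
$$I:=\int_{\mathcal S}\mathbb E\Big|\frac{b(x)}m+\mathbf 1_{\{p<4\}}\sqrt{\tau\psi(x)f(x)}\,Z\Big|^pdx .$$

To describe the vertices, define for $k\in\mathbb N_0^d$
$$\mu_v(k):=\begin{cases}f(v),&v=0,\\f(v)\{1-\eta(k_d)\},&v\ne0.\end{cases}$$
Let
$$\kappa_3:=(2\sqrt3\,\pi)^{-d}\sum_vf(v),\qquad\kappa_p:=\sum_v\sum_{k\in\mathbb N_0^d}\mu_v(k)\prod_{i=1}^d\omega_p(k_i)\quad(p>3).$$
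The series converges by (3). For $p>4$, take independent Poisson variables $N_{v,k}$ with means $\lambda\mu_v(k)$, and put
$$\Xi_v(u):=\sum_{k\in\mathbb N_0^d}\{N_{v,k}-\lambda\mu_v(k)\}\pi_k(u),\qquad\Phi_p(\lambda):=\sum_v\int_{[0,\infty)^d}\mathbb E|\Xi_v(u)|^p\,du .$$
The proof below shows that $\Phi_p$ is finite. The vertex term is
$$W:=\begin{cases}0,&1\le p<3,\\\kappa_pQ,&3\le p<4,\\\kappa_4Q+3(4\pi)^{-d}\,G\sum_vf(v)^2,&p=4,\\m^{-d}\lambda^{-p}\,\Phi_p(\lambda),&p>4.\end{cases}$$

**Theorem 2 ($L^p$ risk).** *Assume (5), and let $\rho:=m^{-p}+m^{-1}\Lambda_p(f)+G+Q$. Then*
$$\mathbb E\|\hat f_{n,m}-f\|_p^p=I+\frac{\Lambda_p(f)}m+W+o(\rho).\tag{6}$$
*Suppose also that $b\neq0$ and, if $p\ge3$, that $f$ is positive at some vertex. Then the ratio of the left-hand side to $I+m^{-1}\Lambda_p(f)+W$ tends to $1$.*

**Remark 3.** Let $d\ge2$ and $1<p\le3$, and let $f$ be smooth, positive and non-uniform. By (6), the best order of $(\mathbb E\|\hat f_{n,m}-f\|_p^p)^{1/p}$ under (5) is $n^{-2/(dp+4)}$ for cubic bins and $n^{-2/(d+4)}$ for balanced bins.

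For $3<p<4$ and $m\asymp n^{2/(d+4)}$, the vertex term is of larger order than the interior term exactly when $(d-2)(p-3)>2$.

## 6. Proof of the results for the mean integrated squared error

Given $x$, draw $k$ with probability $P_k(x)$, and then draw $Y_x$ uniformly from $C_k$. Define
$$A_mg(x):=\mathbb E\,g(Y_x),\qquad U_mg(x):=\mathbb E[\eta(k_{d+1})g(Y_x)].$$
Let $a_m:=M/m^d$ for cubic bins and $a_m:=1$ for balanced bins. In both cases, $a_m=1+\theta d/m+O(m^{-2})$. By Lemma 1(a),
$$f_m-f=B_mf-a_mU_mf,\qquad\text{where }B_mf:=a_mA_mf-f.\tag{7}$$

**Proof of Proposition 1.** *Parts (i) and (ii).* If $f$ is a polynomial, Lemma 3(a) and bounded convergence give
$$mB_mf\to b_f\quad\text{in }L^2(\mathcal S).\tag{8}$$
By Lemmas 4 and 5, the operators $mB_m$ and $f\mapsto b_f$ are uniformly bounded from $\mathcal D$ to $L^2$. Hence (8) holds for all $f\in\mathcal D$. This settles the case $\theta=0$, in which $U_m=0$.

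Suppose $\theta>0$. The bins with $\eta(k_{d+1})\neq0$ lie in the strip $\{x_{d+1}\le d/m\}$. Apply Jensen's inequality, and then integrate $\nabla f$ along the rays $s\mapsto sz$, $z\in\Delta$. For $m\ge2d$, this gives
$$\|U_mf\|_2^2\lesssim\int_{\{x_{d+1}\le d/m\}}f^2\lesssim\frac1m\int_\Delta f^2+\frac1{m^2}\int_{\{x_{d+1}\le d/m\}}|\nabla f|^2,\tag{9}$$
with constants depending only on $d$. If the trace of $f$ vanishes, the right-hand side is $o(m^{-2})$, and (ii) follows.

For polynomials, Lemma 3(b) gives $m\|U_mf\|_2^2\to\Lambda_2(f)$. By (9) and the trace theorem, $\sqrt m\,U_m$ is uniformly bounded from $\mathcal D$ to $L^2$, so this limit extends to $\mathcal D$. Together with (7) and (8), it proves (i).

*Part (iii).* Suppose that $m\|f_m-f\|_2\le C$ along a subsequence. We must show that $f\in\mathcal D_*$. Since $f_m$ is a polynomial, $f\in L^2$.

Fix a polynomial $g$ and let $g_m^*(y):=\int K(x,y)g(x)\,dx$. For $y\in C_k$, the density $D_k$ has mean $y+O(1/m)$ by Lemma 1(b), and covariance $O(1/m)$. Thus $m(g_m^*-g)$ is uniformly bounded. For a polynomial $\varphi$, equations (7) and (8) and Lemma 3(b) yield
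$$m\int\varphi\,(g_m^*-g)=m\int(\varphi_m-\varphi)g\longrightarrow\int b_\varphi\,g-\theta\int_\Delta\varphi g=\int\varphi\,(\mathcal L-\theta R)g .$$
By the uniform bound, the first expression converges to the last one for every $\varphi\in L^1$. Taking $\varphi=f$, we obtain
$$\Big|\int f\,(\mathcal L-\theta R)g\Big|\le C\|g\|_2\quad\text{for every polynomial }g.\tag{10}$$

If $\theta=0$, take $g=\sum_{j\le N}j(j+d)\Pi_jf$. Then (10) gives $\|g\|_2\le2C$ for every $N$, so $f\in\mathcal D=\mathcal D_*$.

Now let $\theta=(d-1)/2\ge1/2$. We will identify $f$ with the solution of a boundary value problem. Put $w:=x_{d+1}^{d-1}$, and let $\mathcal D_0$ be the closure in $\mathcal D$ of the polynomial multiples of $w$. Then $\mathcal D_0\subset\mathcal D_*$. We claim that
$$\mathcal L+\theta R\ \text{ maps }\mathcal D_0\text{ onto }L^2(\mathcal S).\tag{11}$$

Let $\varphi$ be a polynomial vanishing on $\Delta$, and put $\mathcal E:=\nabla\varphi^\top\Sigma_x\nabla\varphi$. On $\Delta$, the vector $\nabla\varphi$ is parallel to $(1,\dots,1)$, which lies in the kernel of $\Sigma_x$. So $\mathcal E=0$ there, and $\int R\mathcal E=-d\int\mathcal E$. Since $R\Sigma_x=\Sigma_x-xx^\top$, the product rule gives
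$$2\,\nabla\varphi^\top\Sigma_x\nabla(R\varphi)=\mathcal E+R\mathcal E+(R\varphi)^2 .$$
The field $\Sigma_x\nabla\varphi$ is tangent to every facet, so integration by parts yields
$$2\int\mathcal L\varphi\,R\varphi=\theta\int\mathcal E-\tfrac12\|R\varphi\|_2^2 .$$
It follows that
$$\|(\mathcal L+\theta R)\varphi\|_2^2=\|\mathcal L\varphi\|_2^2+\theta\big(\theta-\tfrac12\big)\|R\varphi\|_2^2+\theta^2\int\mathcal E\ \ge\ \|\mathcal L\varphi\|_2^2 .$$
Also $\|\varphi\|_2\lesssim\|\nabla\varphi\|_2\lesssim\|\mathcal L\varphi\|_2$, with constants depending only on $d$, by Poincaré's inequality and Lemma 4. Thus $\mathcal L+\theta R$ is bounded below on $\mathcal D_0$, and its range is closed.

Let $\mathcal L':=\mathcal L-\theta R-\theta d$. In the monomial basis, this operator is triangular with diagonal entries $-j(j+d)/2-\theta(j+d)<0$. It is therefore a bijection of the space of polynomials. From $\Sigma_x\nabla w=-2\theta wx$, we get
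$$(\mathcal L+\theta R)(wg)=w\,\mathcal L'g .$$
So the range contains all polynomial multiples of $w$. These are dense in $L^2$, which proves (11).

By (10) and the fact that $f\in L^2$, there is $u\in L^2$ with $\int f\mathcal L'g=\int ug$ for every polynomial $g$. By (11), $u=(\mathcal L+\theta R)\varphi$ for some $\varphi\in\mathcal D_0$. As $\varphi$ has zero trace on $\Delta$, integration by parts gives $\int\varphi\,\mathcal L'g=\int ug$. Hence $f-\varphi$ is orthogonal to every polynomial, and $f=\varphi\in\mathcal D_*$. ∎

**Proof of Proposition 2.** The integrated variance equals $n^{-1}(s_m-\|f_m\|_2^2)$, where
$$s_m:=\sum_k\nu_k\|D_k\|_2^2=\int f(y)\,\|K(\cdot,y)\|_2^2\,dy .$$
By Lemma 2(c), Lemma 1(b) and (3), the function $m^{-d/2}\|K(\cdot,y)\|_2^2$ is bounded by a constant times $\psi(y)$ and converges to $\psi(y)$ almost everywhere. Therefore $m^{-d/2}s_m\to\int\psi f$. This follows from dominated convergence if the integral is finite, and from Fatou's lemma otherwise.

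Split $f$ at a level $t>0$. The triangle and Cauchy–Schwarz inequalities give
$$\|f_m\|_2\le Ct+\sum_k\|D_k\|_2\int_{C_k}f\mathbf 1_{\{f>t\}}\le Ct+\Big(s_m\int f\mathbf 1_{\{f>t\}}\Big)^{1/2}.$$
Since $s_m\to\infty$ and $t$ is arbitrary, $\|f_m\|_2^2=o(s_m)$. This proves the limit.

Finally, $\mathcal D\subset H^1\subset L^q$ for some $q>2$, while $\psi\in L^{q'}$ for every $q'<2$. So $\int\psi f<\infty$ when $f\in\mathcal D$. ∎

**Proof of Theorem 1.** The MISE is the integrated variance plus $\|f_m-f\|_2^2$, so (4) follows from Propositions 1 and 2.

If $f\notin\mathcal D_*$, the same propositions give $c>0$ such that, for each $t>0$ and all large $n$, the MISE is at least
$$c\tau+tm^{-2}\ge(c\tau)^{4/(d+4)}(tm^{-2})^{d/(d+4)}=c^{4/(d+4)}\,t^{d/(d+4)}\,n^{-4/(d+4)}.$$
Letting $t\to\infty$ proves the second assertion. For the equivalence, it remains to take $m\asymp n^{2/(d+4)}$ in (4) when $f\in\mathcal D_*$. ∎

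## 7. Proof of the results for the $L^p$ risk

Let $T:=\hat f_{n,m}-f_m$ and $\sigma^2(x):=\operatorname{Var}T(x)$. Put
$$\chi(u):=\prod_{i=1}^d(1+u_i)^{-1/2},\qquad H(x):=m^d\chi(mx')\quad(x\in\mathcal S_v).$$
Then $H\lesssim m^{d/2}\psi$. In the coordinates $x'$, the region $\mathcal S_v$ lies between the cubes $[0,1/(d+1)]^d$ and $[0,1]^d$. Hence
$$\int_{\mathcal S}(H/n)^a\asymp\tau^aJ(a),\qquad a>0.\tag{12}$$
By Lemma 2(a), $K(x,y)\lesssim H(x)$. As $f_m$ is bounded, $\mathbb EK(x,X_1)^q\lesssim H(x)^{q-1}$. Jensen's inequality for $q\le2$ and Lemma 6 for $q>2$ then give
$$\mathbb E|T(x)|^q\lesssim\{H(x)/n\}^{q/2}+\mathbf 1_{\{q>2\}}\{H(x)/n\}^{q-1}.\tag{13}$$
Lemma 1 and the Lipschitz continuity of $f$ show that
$$|M\nu_k-\mu_v(k')|\lesssim(1+\|k'\|_1)/m.\tag{14}$$

**Proof of Theorem 2.** For a random function $\xi$ and a set $E$, write $[\xi]_E:=\int_E\mathbb E|\xi(x)|^pdx$. By Minkowski's inequality, if $[\xi]_E=O(\rho)$ and $[\xi-\tilde\xi]_E=o(\rho)$, then $[\tilde\xi]_E=[\xi]_E+o(\rho)$. We use this repeatedly.

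Let $\mathcal S^\delta:=\{x\in\mathcal S:\min_{i\le d+1}x_i\ge\delta\}$ and $\mathcal B:=\mathcal S\setminus\mathcal S^\delta$. Below we prove finitely many $o(\rho)$ estimates for each fixed $\delta>0$. By a diagonal argument, they remain true if $\delta=\delta_n$ tends to zero slowly enough. The conclusions of the steps refer to such a sequence.

*Step 1: the interior.* Fix $\delta$ and let $e_n:=m^{-1}+\tau^{1/2}$. On $\mathcal S^\delta$ we have $H=O_\delta(m^{d/2})$. By (7), (13) and Lemma 3, every moment of $(\hat f_{n,m}-f)/e_n$ is uniformly bounded there. Lemma 3 also gives $m(f_m-f)\to b$ almost everywhere.

Fix an interior point $x$. The numbers $M\nu_k$ are bounded, and they tend to $f(x)$ uniformly over $|k/m-x|\le m^{-1/4}$. The other indices have total probability $o(1)$, and $\max_kP_k(x)=O_x(m^{-d/2})$. Thus Lemma 2(b) gives
$$\mathbb EK(x,X_1)^2=M\sum_kM\nu_kP_k(x)^2=m^{d/2}\{\psi(x)f(x)+o(1)\}.$$
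The third absolute moments of the summands of $T(x)$ add up to $O_x(\tau^2)=o(\tau^{3/2})$. By Lyapunov's theorem, $\tau^{-1/2}T(x)$ converges in law to $\sqrt{\psi(x)f(x)}\,Z$.

Along any subsequence on which $m^{-1}/e_n$ converges, uniform integrability and dominated convergence now apply. They give
$$[\hat f_{n,m}-f]_{\mathcal S^\delta}=\big[b/m+\sqrt{\tau\psi f}\,Z\big]_{\mathcal S^\delta}+o(e_n^p).$$
If $p<4$, then $\psi^{p/2}$ is integrable on $\mathcal S$. If $p\ge4$, then $\tau^{p/2}=o(G)$, and the Gaussian part can be dropped for fixed $\delta$. In both cases, letting $\delta\to0$ slowly,
$$[\hat f_{n,m}-f]_{\mathcal S^\delta}=I+o(\rho).\tag{15}$$

*Step 2: single observations.* Let $p\ge3$ and $L(x):=n^{1-p}\,\mathbb E|K(x,X_1)-f_m(x)|^p$. We show that
$$\int_{\mathcal S}L=\kappa_pQ+o(Q).\tag{16}$$
The centering can be omitted, because $f_m$ is bounded and $n^{1-p}=o(Q)$. By Lemma 2(c), the uncentered integral is
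$$(1+o(1))\,n^{1-p}m^{d(p-2)}\sum_kM\nu_k\,\frac{\omega_p(k_v)}{\omega_p(r)}\prod_{i=1}^d\omega_p(k_i'),$$
where each $k$ is assigned to a vertex $v$ for which $k_v$ is largest. The ratio $\omega_p(k_v)/\omega_p(r)$ is bounded, and it tends to $1$ when $\|k'\|_1=o(m)$.

If $p>3$, the sum tends to $\kappa_p$ by (3), (14) and dominated convergence.

If $p=3$, the indices with some $k_i'\notin[\log m,m/\log m]$ contribute $O((\log m)^{d-1}\log\log m)$. Uniformly over the other indices, the summand is $\{f(v)+o(1)\}\prod_i(2\sqrt3\,\pi k_i')^{-1}$. So the sum is $\{\kappa_3+o(1)\}(\log m)^d$. This proves (16).

*Step 3: the random error near the boundary.* We show that
$$[T]_{\mathcal B}=W+o(\rho).\tag{17}$$

Suppose first that $p<4$. Then
$$\int_{\mathcal B}(H/n)^{p/2}\lesssim G\int_{\mathcal B}\psi^{p/2}=o(G).$$
For $p<3$, we have $Q=o(G)$, and (17) follows from (13). For $3\le p<4$, Lemma 6 gives $[T]_{\mathcal B}=\int_{\mathcal B}L+o(\rho)$. Since $\int_{\mathcal S^\delta}L=O_\delta(\tau^{p-1})=o(G)$, (17) follows from (16).

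For $p\ge4$, we have $[T]_{\mathcal S^\delta}=O_\delta(\tau^{p/2})=o(G)$. It is therefore enough to evaluate $[T]_{\mathcal S}$.

Let $p=4$. Expanding the fourth power gives $\mathbb ET^4=L+3(1-1/n)\sigma^4$. Let $\mathcal Z_v$ be the set where every $x_i'$ lies in $[m^{-1}\log m,1/\log m]$. The integral of $H^2$ over $\mathcal S_v\setminus\mathcal Z_v$ is $O(m^d(\log m)^{d-1}\log\log m)$, so this region contributes $o(G)$ to $\int\sigma^4$.

Uniformly on $\mathcal Z_v$, the event $k_d'\le d-2$ has probability $o(1)$. So (14) gives $\sum_k|M\nu_k-f(v)|P_k(x)=o(1)$. By Lemma 2(a) and (b), it follows that
$$\sigma^2(x)=\tau\{f(v)+o(1)\}\prod_{i=1}^d(4\pi x_i')^{-1/2}$$
uniformly on $\mathcal Z_v$. Hence $\int\sigma^4=(4\pi)^{-d}G\sum_vf(v)^2+o(G)$. With (16), this proves (17) for $p=4$.

Let $p>4$. Now $G=m^{-d}\lambda^{-p/2}$ and $Q=m^{-d}\lambda^{1-p}$. For $q>2$, a Poisson variable with mean $t$ has $q$th absolute central moment $O(t+t^{q/2})$, and this moment is $t+o(t)$ as $t\to0$. Also $\pi_k(u)\lesssim\chi(u)$, by (19) below. Lemma 6, applied to finite sums and passed to the limit, gives
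$$\mathbb E|\Xi_v(u)|^q\lesssim\{\lambda\chi(u)\}^{q/2}+\lambda\chi(u)^{q-1}.\tag{18}$$
Since $\chi^{p/2}$ is integrable, $\Phi_p$ is finite. The same lemma gives $\Phi_p(\lambda)=\kappa_p\lambda+o(\lambda)$ as $\lambda\to0$.

By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0=0$, then $G=o(Q)$. Lemma 6 and (16) give $[T]_{\mathcal S}=\kappa_pQ+o(Q)=W+o(Q)$.

If $\lambda_0>0$, fix $v$ and $u$, and let $x$ be the point with $x'=u/m$. With $n_k$ the number of observations in $C_k$,
$$\sqrt\lambda\,T(x)=\frac M{m^d}\sum_k\frac{n_k-n\nu_k}{\sqrt\lambda}\,P_k(x).$$
For fixed $k'$, we have $P_k(x)\to\pi_{k'}(u)$ and $n\nu_k/\lambda\to\mu_v(k')$. Any finite family of the normalized counts has the same joint limit law as the corresponding variables $\lambda^{-1/2}\{N_{v,k'}-\lambda\mu_v(k')\}$. This is the Poisson limit theorem if $\lambda_0<\infty$, and the central limit theorem if $\lambda_0=\infty$.

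In both $\sqrt\lambda\,T(x)$ and $\lambda^{-1/2}\Xi_v(u)$, the sum of the terms with $\|k'\|_1>t$ has variance $O(\|u\|_1/t)$, by Markov's inequality for the weights. The two variables therefore have the same limit law. By (13) and (18), their $q$th absolute moments are $O(\chi(u)^{q/2})$ for every $q>2$. So the difference of their $p$th absolute moments tends to zero.

As $m\to\infty$, the sets $\{mx':x\in\mathcal S_v\}$ exhaust $[0,\infty)^d$. Dominated convergence gives
$$m^d\lambda^{p/2}\,[T]_{\mathcal S}-\lambda^{-p/2}\Phi_p(\lambda)\to0 .$$
This says that $[T]_{\mathcal S}=W+o(G)$, and completes the proof of (17).

*Step 4: the facet.* By Lemma 3(a), $[B_mf]_{\mathcal B}\lesssim\delta m^{-p}=o(\rho)$. If $\Lambda_p(f)=0$, the same bound holds for $U_mf$ by Lemma 3(b). Then (6) follows from (7), (15) and (17).

Otherwise, $d\ge2$ and $\rho\gtrsim1/m$. Let
$$E:=\{x\in\mathcal S:x_{d+1}\le1/(\delta m),\ \min_{i\le d}x_i\ge\delta\},$$
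which is contained in $\mathcal B$ for large $m$. Lemma 3(b) gives
$$[U_mf]_{\mathcal S\setminus E}\lesssim m^{-1}(\delta+e^{-1/(4\delta)})=o(\rho),\qquad[U_mf]_E=m^{-1}\Lambda_p(f)+o(\rho).$$
For fixed $\delta$, the set $E$ has volume $O_\delta(1/m)$, and $H=O_\delta(m^{(d+1)/2})$ on it. Since $d\ge2$,
$$\int_E(H/n)^a=O_\delta(\tau^am^{a/2-1})=o(\tau^aJ(a)).$$
So $[T]_E=o(\rho)$ by (13). On $\mathcal B$, we may thus replace $\hat f_{n,m}-f$ by $T\mathbf 1_{\mathcal B\setminus E}-(U_mf)\mathbf 1_E$. These two terms have disjoint supports, so (17) gives
$$[\hat f_{n,m}-f]_{\mathcal B}=W+m^{-1}\Lambda_p(f)+o(\rho).$$
Adding (15) proves (6).

*Step 5: the size of the leading terms.* If $b\ne0$, Jensen's inequality gives $I\gtrsim m^{-p}$. If $p<4$, convexity and the symmetry of $Z$ give $I\gtrsim G$. If $f$ is positive at a vertex, then $W\gtrsim Q$ for $3\le p\le4$, and $W\gtrsim G$ for $p=4$.

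For $p>4$, Jensen's inequality then gives $\Phi_p(\lambda)\gtrsim\lambda^{p/2}$. Together with $\Phi_p(\lambda)\sim\kappa_p\lambda$ at zero, this yields $W\gtrsim G+Q$. In all the stated cases, $I+m^{-1}\Lambda_p(f)+W\gtrsim\rho$, which proves the last assertion. ∎

## 8. Technical lemmas and tools

We begin with the geometry of the bins.

**Lemma 1.** *Both families of bins partition $\mathcal S$ up to null sets, and have the following properties.*

*(a) $M|C_k|=a_m\{1-\eta(k_{d+1})\}$. In particular, $|C_k|\asymp m^{-d}$.*

*(b) $|my_i-k_i|\lesssim1$ for $y\in C_k$ and $i\le d+1$.*

*(c) If $\min_{i\le d+1}k_i\ge\delta m$, the barycenter of $C_k$ has coordinates*
$$\frac{k_i+1/2}{r+(d+1)/2-\theta}+O_\delta(m^{-2}),\qquad i\le d.$$

**Proof.** For cubic bins, the point $(k+\zeta)/m$ lies in $\mathcal S$ exactly when $\zeta_1+\dots+\zeta_d\le k_{d+1}+1$. This gives (a), and (b) is clear. For large $m$, the bins in (c) are full cubes, and the denominator equals $m$.

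For balanced bins, put $z_i:=1-y_1-\dots-y_i$, $w_i:=z_i/z_{i-1}$ and $j:=d-i+1$. When $y$ is uniform on $\mathcal S$, the $w_i$ are independent and $\mathbb P(w_i\le t)=t^j$. As $r_i$ runs from $0$ to $r_{i-1}$, the intervals in (2) tile $[0,1)$. So the bins form a partition.

Write $(s)_j$ for the rising factorial. Since $(s+1)_j-(s)_j=j(s+1)_{j-1}$,
$$d!\,|C_k|=\prod_{i=1}^d\frac{(d-i+1)\,(r_i+1)_{d-i}}{(r_{i-1}+1)_{d-i+1}}=\frac{d!}{(r+1)_d}=\frac{d!}M .$$
This proves (a).

Since $s\le\gamma_j(s)\le s+j$, (2) implies $|r_{i-1}w_i-r_i|\le d+1$. Thus $|rz_i-r_i|\le|rz_{i-1}-r_{i-1}|+d+1$. Part (b) follows from $y_i=z_{i-1}-z_i$ and $y_{d+1}=z_d$.

In (c), every $r_i$ is at least $\delta m$. Given $y\in C_k$, the $w_i$ remain independent. Each has density proportional to $t^{j-1}$ on an interval of length $O_\delta(1/m)$ that stays away from zero. Its mean is therefore the midpoint up to $O_\delta(m^{-2})$. Using $\gamma_j(s)=s+(j-1)/2+O(1/s)$, we find
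$$\mathbb E[w_i\mid C_k]=\frac{r_i+j/2}{r_{i-1}+(j+1)/2}+O_\delta(m^{-2}).$$
The product telescopes to
$$\mathbb E[z_i\mid C_k]=\frac{r_i+(d-i+1)/2}{r+(d+1)/2}+O_\delta(m^{-2}).$$
Taking differences proves (c). ∎

Next come estimates for the multinomial weights. For $x\in\mathcal S_v$, let $\ell_i:=m^{-1}(1+mx_i')^{1/2}$, so that $H(x)=\prod_{i=1}^d\ell_i^{-1}$.

**Lemma 2.** *(a) For each fixed $N\ge0$, uniformly in $x\in\mathcal S_v$ and $y\in\mathcal S$,*
$$K(x,y)\lesssim\prod_{i=1}^d\ell_i^{-1}\big(1+|y_i'-x_i'|/\ell_i\big)^{-N}.$$
*The density of $Y_x$ satisfies the same bound.*

*(b) At each interior point, $m^{d/2}\sum_kP_k(x)^2\to\psi(x)$. Moreover,*
$$\sum_kP_k(x)^2\sim\prod_{i=1}^d(4\pi mx_i')^{-1/2}$$
*uniformly as $\|x'\|_1\to0$ and $\min_imx_i'\to\infty$.*

*(c) For fixed $q>1$, uniformly in $k$,*
$$\|D_k\|_q^q\sim m^{d(q-1)}\,\omega_q(r)^{-1}\prod_{i=1}^{d+1}\omega_q(k_i).$$

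**Proof.** Let $s:=|\sqrt j-\sqrt u|$. Stirling's formula and the inequality $j\log(j/u)-j+u\ge s^2$ give $\pi_j(u)\lesssim(1+j)^{-1/2}e^{-s^2}$. We also have $\sqrt{1+u}\le(1+s)\sqrt{1+j}$ and $1+|j-u|/\sqrt{1+u}\le(1+s)^2$. Therefore
$$\pi_j(u)\lesssim(1+u)^{-1/2}\big(1+|j-u|/\sqrt{1+u}\big)^{-N}.\tag{19}$$
Now
$$P_k(x)=\pi_{k'}(rx')\,\frac{\pi_{k_v}(rx_v)}{\pi_r(r)},$$
and the last ratio is bounded because $x_v\ge1/(d+1)$. With (19) and Lemma 1(a) and (b), this proves (a).

The first limit in (b) is the local limit estimate of [11, Lemma 3]. For the second, we use that the total variation distance between the laws $\mathrm{Binomial}(r,t)$ and $\mathrm{Poisson}(rt)$ is at most $t$; see [2]. The laws $P_k(x)$ and $\pi_{k'}(rx')$ of $k'$ agree conditionally on $\|k'\|_1$, so their $\ell^1$ distance is at most $2\|x'\|_1$. Both are pointwise $O(\chi(mx'))$. Their sums of squares thus differ by $O(\|x'\|_1\chi(mx'))$. It remains to use the classical Bessel asymptotics $\sum_j\pi_j(u)^2=e^{-2u}I_0(2u)\sim(4\pi u)^{-1/2}$.

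For (c), the Dirichlet integral gives exactly
$$\|D_k\|_q^q=\frac{M^q}{\prod_{i=1}^d(r+i/q)}\cdot\frac{\prod_{i=1}^{d+1}\omega_q(k_i)}{\omega_q(r)}.\qquad∎$$

The third lemma describes the two parts of the bias of a smooth function.

**Lemma 3.** *Let $g$ have a Lipschitz gradient on $\mathcal S$.*

*(a) The functions $mB_mg$ are uniformly bounded and converge to $b_g$ almost everywhere.*

*(b) We have $|U_mg(x)|\lesssim(\sup_\Delta|g|+1/m)\,e^{-mx_{d+1}/4}$. For $p\ge1$ and continuous $\varphi$,*
$$m\|U_mg\|_p^p\to\Lambda_p(g),\qquad m\int_{\mathcal S}\varphi\,U_mg\to\theta\int_\Delta\varphi g.$$

**Proof.** By Lemma 1(b), $Y_x=k/r+O(1/m)$. The multinomial moments give, uniformly in $x$,
$$|\mathbb EY_x-x|\lesssim m^{-1},\qquad\mathbb E|Y_x-x|^4\lesssim m^{-2},\qquad m\,\mathbb E(Y_x-x)(Y_x-x)^\top\to\Sigma_x.\tag{20}$$
At an interior point, Lemma 1(c) applies with probability tending to one. So the $i$th coordinate of $m(\mathbb EY_x-x)$ tends to $\frac12-\frac{d+1}2x_i+\theta x_i$.

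Taylor's formula and (20) show that $m(A_mg-g)$ is uniformly bounded. It converges to $\mathcal Lg+\theta Rg$ at each interior point where $\nabla g$ is differentiable, hence almost everywhere by Rademacher's theorem. Since $m(a_m-1)\to\theta d$, part (a) follows.

For (b), we may assume $\theta>0$. Only indices with $k_{d+1}\le d-2$ contribute, and for them $Y_x$ is within $O(1/m)$ of $\Delta$. Moreover,
$$\mathbb P(k_{d+1}\le d)\le2^d\,\mathbb E\,2^{-k_{d+1}}=2^d(1-x_{d+1}/2)^r\le2^de^{-mx_{d+1}/4}.$$
This proves the bound.

At $x=(1-u/m)z$ with $z\in\Delta$, the variable $k_{d+1}$ converges in law to $\mathrm{Poisson}(u)$, and $Y_x\to z$ in probability. Thus $U_mg(x)\to g(z)h(u)$. Both limits follow by dominated convergence, once we note that
$$\int_0^\infty h=\sum_j\eta(j)=\mathbb E\lfloor\zeta_1+\dots+\zeta_d\rfloor=\frac{d-1}2 .$$
The last equality holds because the fractional part of the sum is uniform. ∎

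The next two lemmas allow us to pass from polynomials to $\mathcal D$. Their constants depend only on $d$. For an edge $e=\{i,j\}$ with $1\le i<j\le d+1$, write $x_e:=x_ix_j$ and $\partial_e:=\partial_i-\partial_j$, where $\partial_{d+1}:=0$.

**Lemma 4.** *For all polynomials $g$ and edges $e,e'$,*
$$\|\nabla g\|_2+\|\sqrt{x_ex_{e'}}\,\partial_e\partial_{e'}g\|_2\lesssim\|\mathcal Lg\|_2 .$$
*In particular, $\mathcal D$ embeds continuously in $H^1$. If $g$ has degree at most $N$, then $\|\nabla g\|_2\lesssim N^2\|g\|_2$ and $\|\sqrt{x_e}\,\partial_eg\|_2\lesssim N\|g\|_2$.*

**Proof.** We have $2\mathcal L=\sum_e\mathcal L_e$, where $\mathcal L_eg:=\partial_e(x_e\partial_eg)$. The weight $x_e$ vanishes at both ends of every chord parallel to $e$. So each $\mathcal L_e$ is symmetric and nonpositive, and
$$\sum_e\int x_e(\partial_eg)^2=\sum_jj(j+d)\|\Pi_jg\|_2^2.\tag{21}$$
Since $\mathcal L_e$ does not raise degrees, it preserves the range of $\Pi_j$. On that range, $0\le-\mathcal L_e\le j(j+d)$. Hence $\|\mathcal L_eg\|_2\le2\|\mathcal Lg\|_2$.

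Let $e$ be the edge through $v$ along which $x_i'$ varies. Integrating along a chord gives, on $\mathcal S_v$,
$$|\partial_eg(x)|\le\frac{d+1}{x_i'}\int_0^{x_i'}|\mathcal L_eg|,$$
where the other coordinates of $x'$ are held fixed. By Hardy's inequality, $\|\partial_eg\|_{L^2(\mathcal S_v)}\lesssim\|\mathcal Lg\|_2$. The $d$ edges through $v$ span $\mathbb R^d$, so the gradient bound follows.

For the second derivatives, put $w:=x_{e'}$. The operator $\varphi\mapsto w^{-1}\sum_e\partial_e(wx_e\partial_e\varphi)$ is symmetric in $L^2(w\,dx)$. It multiplies a polynomial of degree $j$ by $-j(j+d+2)$, up to terms of lower degree. It therefore has this eigenvalue on the orthogonal polynomials of degree $j$ for the weight $w$.

The polynomial $\partial_{e'}\Pi_jg$ is orthogonal of degree $j-1$ for this weight. Indeed, if $\deg\varphi\le j-2$, then
$$\int w\varphi\,\partial_{e'}\Pi_jg=-\int\partial_{e'}(w\varphi)\,\Pi_jg=0 .$$
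Consequently, by (21),
$$\sum_e\int wx_e(\partial_e\partial_{e'}g)^2=\sum_{j\ge1}(j-1)(j+d+1)\int w(\partial_{e'}\Pi_jg)^2\le4\|\mathcal Lg\|_2^2 .$$

The last two bounds of the lemma follow from the gradient bound and (21). ∎

**Lemma 5.** *For every $f\in\mathcal D$ and $m\ge2$, we have $\|A_mf-f\|_2\lesssim m^{-1}\|\mathcal Lf\|_2$.*

**Proof.** Jensen's inequality and Lemma 1(a) show that $A_m$ is uniformly bounded on $L^2$. Let $g:=\sum_{j\le\sqrt m}\Pi_jf$. Then $\|f-g\|_2\le2m^{-1}\|\mathcal Lf\|_2$, so it suffices to bound $A_mg-g$.

Put $s_e(z):=(z_e/m)^{1/2}+1/m$ and
$$F(z):=\sum_{e,e'}s_e(z)\,s_{e'}(z)\,|\partial_e\partial_{e'}g(z)|,$$
extended by zero outside $\mathcal S$. Apply Lemma 4 to $g$ and to its first derivatives, which have degree at most $\sqrt m$. This gives
$$\|F\|_2\lesssim m^{-1}\|\mathcal Lg\|_2+(m^{-3/2}\sqrt m+m^{-2}m)\|\nabla g\|_2\lesssim m^{-1}\|\mathcal Lf\|_2.\tag{22}$$

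Fix $x\in\mathcal S_v$, $y\in\mathcal S$ and a point $z$ on the segment between them. Let $u_i:=(y_i'-x_i')/\ell_i$, and let $e_i$ be the edge along which $x_i'$ varies. We claim that
$$\ell_i\lesssim(1+\|u\|_1)\,s_{e_i}(z).\tag{23}$$
This is immediate if $x_i'\le1/m$, or if both $z_i'\ge x_i'/2$ and $z_v\ge x_v/2$. If $x_i'>1/m$ and $z_i'<x_i'/2$, then $|u_i|\ge x_i'/(2\ell_i)\gtrsim m\ell_i$. If $z_v<x_v/2$, then $\|y'-x'\|_1\gtrsim1$, so $\|u\|_1\gtrsim\sqrt m\gtrsim m\ell_i$. In these last two cases, (23) follows from $s_{e_i}\ge1/m$.

Now use Taylor's formula with integral remainder, in the coordinates $x'$. By (20), (23) and Lemma 2(a) with $N=6$,
$$|A_mg(x)-g(x)|\lesssim\frac{|\nabla g(x)|}m+\int_0^1\!\!\int_{\mathbb R^d}F\big((x_i'+t\ell_iu_i)_{i\le d}\big)\prod_{i=1}^d(1+|u_i|)^{-2}\,du\,dt .$$
Whatever the scales $t\ell_i$, the inner integral is at most a constant times $\mathcal M_1\cdots\mathcal M_dF(x')$. Here $\mathcal M_i$ is the Hardy–Littlewood maximal operator in the $i$th variable, which is bounded on $L^2$. Take $L^2(\mathcal S_v)$ norms, use (22) and Lemma 4, and sum over $v$. ∎

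The last lemma is a form of Rosenthal's inequality [16]. We include its short proof because we need a leading constant close to one.

**Lemma 6.** *Let $q>2$ and $\varepsilon>0$. Let $S$ be a finite sum of independent centered variables $\xi_i\in L^q$, and put $\sigma^2:=\operatorname{Var}S$ and $L:=\sum_i\mathbb E|\xi_i|^q$. Then*
$$\big|\mathbb E|S|^q-L\big|\le\varepsilon L+C_{q,\varepsilon}\,\sigma^q .$$

**Proof.** For all real $a$ and $y$,
$$\big||a+y|^q-|a|^q-q|a|^{q-2}ay-|y|^q\big|\le\varepsilon|y|^q+C_{q,\varepsilon}|a|^{q-2}y^2 .$$
Indeed, by homogeneity we may take $y=1$. The left-hand side is then continuous in $a$, vanishes at $0$, and is $O((1+|a|)^{q-2})$.

Apply this with $a=\xi_1+\dots+\xi_{i-1}$ and $y=\xi_i$, take expectations, and sum over $i$. The linear terms vanish. By Jensen's inequality, $\mathbb E|a|^{q-2}\le(\mathbb E|S|^q)^{1-2/q}$. Young's inequality then gives
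$$\big|\mathbb E|S|^q-L\big|\le\varepsilon L+C_{q,\varepsilon}\,\sigma^2(\mathbb E|S|^q)^{1-2/q}\le\varepsilon L+\varepsilon\,\mathbb E|S|^q+C'_{q,\varepsilon}\,\sigma^q .$$
Rearranging and decreasing $\varepsilon$ completes the proof. ∎

## References

[1] G. J. Babu, A. J. Canty, Y. P. Chaubey, Application of Bernstein polynomials for smooth estimation of a distribution and density function, *J. Statist. Plann. Inference* 105 (2002) 377–392.

[2] A. D. Barbour, P. Hall, On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.* 95 (1984) 473–480.

[3] H. Berens, H. J. Schmid, Y. Xu, Bernstein–Durrmeyer polynomials on a simplex, *J. Approx. Theory* 68 (1992) 247–261.

[4] K. Bertin, C. Genest, N. Klutchnikoff, F. Ouimet, Minimax properties of Dirichlet kernel density estimators, *J. Multivariate Anal.* 195 (2023) 105158.

[5] Z. Ciesielski, Nonparametric polynomial density estimation, *Probab. Math. Statist.* 9 (1988) 1–10.

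[6] L. Devroye, L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[7] Z. Ditzian, V. Totik, *Moduli of Smoothness*, Springer, 1987.

[8] C. F. Dunkl, Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.

[9] A. Leblanc, A bias-reduced approach to density estimation using Bernstein polynomials, *J. Nonparametr. Stat.* 22 (2010) 459–475.

[10] V. Maier, $L_p$-approximation by Kantorovič operators, *Anal. Math.* 4 (1978) 289–295.

[11] F. Ouimet, Asymptotic properties of Bernstein estimators on the simplex, *J. Multivariate Anal.* 185 (2021) 104784; arXiv:2002.07758.

[12] F. Ouimet, On the boundary properties of Bernstein estimators on the simplex, *Open Stat.* 3 (2022) 48–62.

[13] F. Ouimet, Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target, arXiv:2602.10103 (2026).

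[14] S. D. Riemenschneider, The $L_p$-saturation of the Bernstein–Kantorovitch polynomials, *J. Approx. Theory* 23 (1978) 158–162.

[15] M. Rosenblatt, Remarks on a multivariate transformation, *Ann. Math. Statist.* 23 (1952) 470–472.

[16] H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* 8 (1970) 273–303.

[17] A. Tenbusch, Two-dimensional Bernstein polynomial density estimators, *Metrika* 41 (1994) 233–253.

[18] R. A. Vitale, A Bernstein polynomial approach to density function estimation, in: *Statistical Inference and Related Topics*, Vol. 2, Academic Press, 1975, pp. 87–99.
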